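# Sharp Worst-Case Limits of Partial Differential Privacy for Lazy-Metropolis Topologies in Social Internet of Things

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized learning over a social network, devices normally communicate only with devices they trust. Ching et al. let $k$ of the $n$ devices adopt differential privacy (DP) and link freely to one another. They assess the resulting topology by the spectral gap $\delta$ and hitting time $\mathcal H$ of its lazy Metropolis matrix. We determine what any topology construction algorithm can guarantee in this model, in the worst case over connected social networks. The best guarantee for $1/\delta$ is $\Theta(n(n-k+1)/k)$ for $1\le k\le n$. Its leading term is $n^2/(2k)$ when $1\ll k\ll n$, and $8k(n-k)/n$ when $k\ge n/2$ and $n-k\to\infty$. The best guarantee for $\mathcal H$ is $2n(n-k)+4\sqrt{nk(n-k)}+O(n)$ for every $k$. Consequently, with $\varphi=k/n$, the factor $\varphi/\delta$ in the bounds of Ching et al. cannot be guaranteed below $(1/2-o(1))n$ when $k\to\infty$ and $\varphi\le0.92$. Last, we prove that every connected topology has $\mathcal H\le 2n(n-1)$, which is exact for every $n\ge3$.**

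## I. Introduction

In the Social Internet of Things (SIoT), trust relations decide which devices may exchange model parameters. A poorly connected social network therefore slows decentralized learning. Ching et al. [1], [2] proposed *partial* differential privacy (DP) as a remedy: some devices perturb their messages, and any two of these may then be linked. The convergence and regret bounds stated in [1] depend on the topology through $\varphi/\delta$, where $\varphi$ is the fraction of DP devices and $\delta$ is the spectral gap of the lazy Metropolis matrix [3]. The algorithm BeTTa of [1] searches for a good topology, using the hitting time $\mathcal H$ to predict the number of rounds.

However, [1] does not determine how much connectivity a given number of DP devices can buy, and the general bounds for Metropolis matrices do not involve this number. Nonaka et al. [4] showed that the worst-case hitting time on $n$ devices has order $n^2$. The explicit bound in current use is $\mathcal H\le12n^2$ [5], [6]. Olshevsky [5] deduced $1/\delta\le71n^2$, and Charron-Bost [7] improved this to $8n^2$. Ghosh and Boyd [8] add a limited number of links to a graph, but with fixed weights, whereas a new Metropolis link can weaken the links beside it. Ghazi et al. [9] study the accuracy of private aggregation on trust graphs rather than its speed.

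The contributions of this paper are as follows. 1) We find the worst-case optimum of $1/\delta$ up to a constant factor for every number $k\ge1$ of DP devices, with the sharp constant in two regimes. 2) We find the worst-case optimum of $\mathcal H$ up to an additive $O(n)$ for every $k$. 3) As a tool, we find the exact maximum of $\mathcal H$ over all connected graphs, replacing $12n^2$ by $2n(n-1)$.

The lower bounds hold for every choice of DP devices and links, and the matching topologies can be built in polynomial time. All results concern fixed topologies with lazy Metropolis weights. They limit the quantities that [1] optimizes and are not regret lower bounds for arbitrary learning algorithms. Our constructions do not account for unequal link delays.

## II. Preliminaries and Motivation

### A. Communication Topologies with Partial DP

Let $G_s=(V,E_s)$ be a connected social network with $|V|=n\ge2$. For $0\le k\le n$, write $\varphi=k/n$ and $q=n-k$. All graphs are simple, and all implied constants are absolute unless stated otherwise.

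**Definition 1** (Admissible Topology). A connected graph $G_c=(V,E_c)$ is *$k$-admissible* for $G_s$ if some set of $k$ devices, the DP devices, contains both endpoints of every link in $E_c\setminus E_s$.

Social links may be left unused. A $k$-admissible topology remains admissible when $k$ increases.

**Definition 2** (Spectral Gap and Hitting Time [1], [3]). Let $d_i$ be the degree of $i$ in $G_c$, and let $w_{ij}=\max\{d_i,d_j\}$. The lazy Metropolis matrix $\mathcal A$ is the stochastic matrix whose off-diagonal entries are $1/(2w_{ij})$ on links and zero elsewhere. Its eigenvalues are nonnegative, and $\delta(G_c)$ is one minus the second largest. Let $m_{st}$ be the expected time for this chain to reach $t$ from $s$, and let $\mathcal H(G_c)=\max_{s,t}m_{st}$.

**Definition 3** (Best Possible Guarantees). With $G_s$ ranging over connected networks on $n$ devices and $G_c$ over their $k$-admissible topologies, let
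$$\tau^*(n,k)=\max_{G_s}\min_{G_c}\frac1{\delta(G_c)},\qquad \mathcal H^*(n,k)=\max_{G_s}\min_{G_c}\mathcal H(G_c).$$

### B. Two Hard Social Networks

The *star* has one hub and $n-1$ leaves. The *double star* has two adjacent hubs, with $n-2$ leaves divided between them as evenly as possible. Star-like trees are familiar slow examples [4], [7]. We will show that they stay slow however the DP devices are used.

**Example 1.** This example gives the intuition for $1\ll k\ll n$. In the double star, every non-DP leaf must stay attached to its hub. Each hub thus keeps degree about $n/2$, and its links have matrix entries about $1/n$. Only about $k$ of these links lead anywhere but to its own non-DP leaves. Draining $n/2$ devices through them takes about $n^2/(2k)$ rounds. ■

### C. Impact of the Number of DP Devices

**Theorem 1** (Spectral gap). For $1\le k\le n$,
$$\tau^*(n,k)=\Theta\Big(\frac{n(n-k+1)}{k}\Big). \tag{1}$$
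Moreover,
$$\tau^*(n,k)=\frac{n^2}{2k}\Big(1+O\big(k^{-1/3}+\sqrt{k/n}\big)\Big), \tag{2}$$
and, if $k\ge n/2$,
$$\tau^*(n,k)=\frac{8k(n-k)}{n}+O\big(\sqrt{n-k}+1\big). \tag{3}$$

**Theorem 2** (Hitting time). For $0\le k\le n$,
$$\mathcal H^*(n,k)=2n(n-k)+4\sqrt{nk(n-k)}+O(n). \tag{4}$$

Thus $o(n)$ DP devices divide the worst-case value of $1/\delta$ by $\Theta(k)$, yet leave the leading term of the worst-case hitting time unchanged. Our proof of Theorem 2 uses the following exact bound, which holds for arbitrary graphs.

**Theorem 3** (Maximum hitting time). Every connected graph $G$ on $n$ devices satisfies
$$\mathcal H(G)\le2n(n-1). \tag{5}$$
For $n\ge3$, both the path and the star attain equality.

The proofs are presented in the Appendix.

## III. Methodology

We give three constructions. Two of them use *expanders*: connected graphs of maximum degree at most four whose nonzero Laplacian eigenvalues are bounded below by an absolute positive constant. Alon [10] constructs in polynomial time a 4-regular graph of every sufficiently large order with all nontrivial adjacency eigenvalues at most $3.5$ in absolute value. For the finitely many smaller orders we use paths.

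### A. The Design for Spectral Gap with Few DP Devices

Write $k=k_1+k_2$ with $k_1,k_2\ge1$, and root a spanning tree $T$ of $G_s$.

*1) Separation Step:* We use the standard greedy separator. Repeatedly choose a deepest device whose remaining subtree has more than $n/k_1$ devices, put it in a set $P$, and remove that subtree. This happens at most $k_1-1$ times. Then add the root to $P$. Now $|P|\le k_1$, and each component of $T-P$ has at most $n/k_1$ devices. Call these components *pieces*.

*2) Pooling Step:* While there are fewer than $k_2$ pieces, split a piece by deleting a link. This is possible because $n-|P|\ge k_2$. The *top* of a piece is its device nearest the root. Call the $k_2$ largest pieces *pooled*, and let $Q$ be the set of their tops. Call the other pieces *hanging*. Hanging pieces exist only if nothing was split, so the parent of each of their tops lies in $P$.

*3) Linking Step:* Keep the links inside pieces and the link from each hanging piece to its parent. Link each device of $Q$ to every other device of $P\cup Q$. Only $P\cup Q$ needs DP.

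**Proposition 1.** This $k$-admissible topology satisfies
$$\frac1\delta\le\frac{n^2}{2k_2}+2\Big(k+\frac n{k_1}\Big)\Big(\frac{5n}{k_1}+\frac n{k_2}\Big). \tag{6}$$

### B. The Design for Spectral Gap with Many DP Devices

Suppose $k\ge n/2$.

*1) Hosting Step:* A spanning tree is bipartite, so it has an independent set of size $q$. Call its members *guests*, and let all other devices adopt DP. Link each guest to one tree neighbor, its *host*. Let $B_r$ be the set of guests of host $r$, and let $a_r=|B_r|$. Call $r$ *heavy* if $a_r\ge2$.

*2) Expansion Step:* Place an expander on the set $Q$ of DP devices other than heavy hosts.

*3) Partnering Step:* Link each heavy host $r$ to $a_r-1$ *partners* in $Q$, using disjoint sets of partners. If there are $b\le q/2$ heavy hosts, this requires at most $q-b\le k-b=|Q|$ devices.

**Proposition 2.** This $k$-admissible topology satisfies $1/\delta\le8kq/n+O(\sqrt q+1)$.

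### C. The Design for Hitting Time

Suppose $k\ge7$, and put $j=1+\lfloor\sqrt{kq/n}\rfloor$.

*1) Centroid Step:* Choose a subtree $T$ of $G_s$ with $q+2$ devices. Let $c$ be a centroid, so each component of $T-c$ has at most $(q+2)/2$ devices. Let $c'$ be the neighbor of $c$ in a largest component. The non-DP devices are those of $T$ other than $c,c'$. Keep all links of $T$ except $cc'$.

*2) Relay Step:* Place an expander on $j$ devices outside $T$, called *relays*, and link all of them to $c$. Link one relay $z$ to $c'$.

*3) Attachment Step:* Place an expander on the set $Y$ of the remaining $k-2-j\ge1$ devices. Link one device $y_0\in Y$ to $z$.

**Proposition 3.** This $k$-admissible topology satisfies $\mathcal H\le2nq+4\sqrt{nkq}+O(n)$.

## IV. Performance Evaluation

Our evaluation is analytic. We compare the constructions with all admissible topologies, including those returned by BeTTa.

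### A. Lower Bounds

**Proposition 4.** If $n\ge7$ and $k\le n/4$, every $k$-admissible topology for the double star satisfies
$$\frac1\delta\ge\frac{(n-6)^2}{2(k+2)},\qquad \mathcal H\ge\frac{(n-1)(n-6)}2 .$$

**Proposition 5.** Every $k$-admissible topology for the star satisfies
$$\frac1\delta\ge\frac{8kq}n-8,\qquad \mathcal H\ge2nq+4\sqrt{nkq}-O(n).$$

Applying Proposition 5 with $\lceil n/2\rceil$ DP devices shows that, on the star,
$$1/\delta\ge2n-9\qquad\text{whenever }k\le n/2. \tag{7}$$
For $n\ge3$ the star itself has $1/\delta=2n-2$. Giving DP to half of its devices therefore lowers $1/\delta$ by at most seven.

### B. Consequences for the Regret Bound

**Corollary 1.** If $k\to\infty$ and $\varphi\le0.92$, then $\varphi\,\tau^*(n,k)\ge(1/2-o(1))n$. If also $k=o(n)$, then $\varphi\,\tau^*(n,k)=(1/2+o(1))n$.

*Proof.* Use Proposition 4 for $\varphi\le1/4$ and (7) for $1/4<\varphi<1/2$. On $[1/2,0.92]$, use Proposition 5 and $8\varphi^2(1-\varphi)\ge1/2$. The last claim follows from (2). □

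Table I shows that the worst-case factor $\varphi/\delta$ is not even monotone in $\varphi$.

**TABLE I. Leading Terms of the Best Possible Guarantees**

| DP devices | $\tau^*$ | $\varphi\tau^*$ | $\mathcal H^*$ |
|---|---|---|---|
| $1\ll k\ll n$ | $n^2/(2k)$ | $n/2$ | $2n^2$ |
| $\varphi=1/2$ | $2n$ | $n$ | $n^2$ |
| $\varphi=2/3$ | $16n/9$ | $32n/27$ | $2n^2/3$ |
| $\varphi=0.9$ | $0.72n$ | $0.648n$ | $0.2n^2$ |
| $\varphi=1$ | $\Theta(1)$ | $\Theta(1)$ | $O(n)$ |

### C. Consequences for the Pseudo Training Time

Fix the privacy budget $\epsilon$, and suppose that link delays and computation times are uniform. The objective of BeTTa [1, eq. (13)] is then proportional to $\mathcal H\,[1+(\varphi/(\epsilon\delta))^2]$. On the double star, Proposition 4 makes this $\Omega(n^4/\epsilon^2)$ for every $1\le k\le n/4$. With no DP it is at most $2n(n-1)$, and with full DP an expander gives $O(n(1+\epsilon^{-2}))$. For large $n$, this whole range of partial DP is thus worse than both extremes under that objective.

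## V. Conclusion

We determined the worst-case benefit of partial DP for lazy Metropolis topologies. The hitting time is settled up to $O(n)$ for every $k$, and exactly for $k=0$ and $n\ge3$. The inverse spectral gap is settled up to a constant factor for every $k\ge1$. Its leading constant is settled when $1\ll k\ll n$, and when $k\ge n/2$ with $n-k\to\infty$. We have not determined that constant for fixed $k$, fixed $n-k$, or fixed $\varphi\in(0,1/2)$.

## Appendix

### A. Electrical Tools

We use standard facts about electrical networks [11] and a flow version of the path method [12]. Regard $w_{ij}$ as the resistance of link $ij$. Write $f(S)=\sum_{i\in S}f(i)$ and $\bar f=f(V)/n$. Let $\|\cdot\|$ be the Euclidean norm and $\mathbf e_i$ the $i$-th unit vector. Put $L=2(I-\mathcal A)$, so that
$$(Lf)(i)=\sum_{j\sim i}\frac{f(i)-f(j)}{w_{ij}},\qquad \mathcal E(f)=\langle f,Lf\rangle=\sum_{ij\in E_c}\frac{(f(i)-f(j))^2}{w_{ij}}.$$

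**(E1)** The least nonzero eigenvalue of $L$ is $2\delta$. Hence $1/\delta\ge2\|f-\bar f\|^2/\mathcal E(f)$ for nonconstant $f$.

**(E2)** A flow $\theta$ *routes* $g$ if its net outflow at each $i$ is $g(i)$. Its *energy* is $\sum_e w_e\theta_e^2$. If every $g$ with $g(V)=0$ can be routed with energy at most $C\|g\|^2$, then $1/\delta\le2C$. Indeed, when $Lg=2\delta g$, summation by parts and Cauchy–Schwarz give $\|g\|^4\le C\|g\|^2\mathcal E(g)=2C\delta\|g\|^4$.

**(E3)** On an expander whose devices have bounded degree in $G_c$, every zero-sum $g$ can be routed with energy $O(\|g\|^2)$. The unit-resistance electrical flow does this.

**(E4)** Let the potential $v$ solve $Lv=\mathbf e_s-\mathbf e_t$ with $v(t)=0$. The function $m(x)=m_{xt}$ satisfies $Lm=2$ away from $t$, so
$$m_{st}=\langle Lv,m\rangle=\langle v,Lm\rangle=2v(V).$$
Let $R$ denote effective resistance. It is a metric and is at most the energy of any unit flow. Reciprocity and the maximum principle give $0\le v(x)\le\min\{R(x,t),R(s,t)\}$. In particular, $m_{st}\le2nR(s,t)$.

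### B. Proof of Theorem 3

Define the largest current across a level of $f$ by
$$J(f)=\max_{y\in\mathbb R}\ \sum_{i\sim j:\ f(i)\le y<f(j)}\frac{f(j)-f(i)}{w_{ij}}.$$

**Lemma 1.** On a connected graph, if $f(V)=0$, then $f(S)\le|S|(n-|S|)J(f)$ for every $S\subseteq V$.

*Proof of Lemma 1.* Suppose not. Scale $f$ so that the maximum of $f(S)/(|S|(n-|S|))$ over nonempty proper subsets equals one, and fix a maximizer $S$. Then $J(f)<1$. Put $u=f-(n-2|S|)$. Comparing $S$ with $S\setminus B$ and with $S\cup B$ gives
$$u(B)\ge|B|^2\ \ (B\subseteq S),\qquad u(B)\le-|B|^2\ \ (B\subseteq V\setminus S). \tag{8}$$
Call $|u(i)-u(j)|$ the *length* of link $ij$. Since $J(u)<1$, we have:

$(*)$ If some links cross a common level and all their endpoints have degree at most $D$, where $D\ge1$, then their total length is less than $D$.

Let $x$ have the largest degree $d$ among the endpoints of links between $S$ and $V\setminus S$. Replacing $(u,S)$ by $(-u,V\setminus S)$ preserves (8) and $(*)$, so assume $x\in S$. Call a pair $(U,y)$, with $U\subseteq S$ and $y\in\mathbb R$, *crowded* if

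1. $|U|\ge3$, and every device of $U$ has a neighbor in $U$;
2. every device of $U$ with $u>y$ has a neighbor in $U$ with $u\le y$;
3. $y\le2|U|$ and $\sum_{i\in U}\min\{u(i),y\}\le|U|^2-\max\{|U|,d\}$.

We show that a crowded pair exists and that every crowded pair yields one with larger $|U|$. This is impossible in a finite graph. Below, $\Gamma[i]$ denotes $i$ together with its neighbors.

*Existence.* Let $x$ have $a\ge1$ neighbors outside $S$. By (8), the links to them have total length at least $au(x)+a^2$. They all cross level zero, so $(*)$ gives $u(x)<d/a-a$.

Take $U=\Gamma[x]\cap S$ and $y=u(x)$. Then $N=|U|=d+1-a$ and $1\le y<N-1$, so $N\ge3$ and $y\le 2N$. Conditions 1 and 2 follow. Using $(a-1)(d-a)\ge0$ twice,
$$N^2-Ny>N(d+1-d/a)\ge Na\ge d\ge N.$$
This proves condition 3.

*Enlargement.* Let $(U,y)$ be crowded, let $N=|U|$, and let $z\in U$ have the largest degree $D$ among the devices of $U$. Apply $(*)$ to the links supplied by condition 2, one for each device above $y$. Together with (8), this gives
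$$N^2\le u(U)<N^2-\max\{N,d\}+D. \tag{9}$$
Hence $D>N\ge3$ and $D>d$. The latter inequality implies $\Gamma[z]\subseteq S$.

Put $m=|\Gamma[z]\cap U|$ and $e=|\Gamma[z]\setminus U|$. Then $m+e=D+1$, $m\ge2$, and $e\ge D+1-N\ge2$. Applying $(*)$ to the links from $z$ to lower devices of $U$ gives $u(\Gamma[z]\cap U)>mu(z)-D$. Also, $u(U\setminus\Gamma[z])\ge(N-m)^2$ by (8). Adding these and using (9), we obtain
$$u(z)<2N-m+\frac{2D-N}m. \tag{10}$$
We claim that
$$\frac De+\frac{2D-N}m\le D. \tag{11}$$
Recall that $D\ge4$ and $N\ge3$.

- If $m\ge4$, each term is at most $D/2$.
- If $m=3$, the sum is at most $2/(D-2)+2D/3\le D$.
- If $m=2$, the sum is at most $4/3+D-3/2<D$.

Since $D-m=e-1$, inequalities (10) and (11) yield
$$e\,u(z)<2Ne+e^2-e-D. \tag{12}$$

Take $U'=U\cup\Gamma[z]$ and $y'=\max\{y,u(z)\}$, and put $N'=|U'|=N+e$. Conditions 1 and 2 persist because each new device is adjacent to $z$. We have $N'\ge D+1>d$, and (12) gives $y'\le2N'$. If $y'=u(z)$, then (9) and (12) give
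$$\sum_{U'}\min\{u,y'\}\le u(U)+e\,u(z)<N'^2-N'.$$
If $y'=y$, the same sum is at most $N^2-N+2Ne\le N'^2-N'$. Thus $(U',y')$ is crowded and $N'>N$. □

*Proof of Theorem 3.* Take $v$ as in (E4). The current across level $y$ is the sum of $Lv$ over $\{v>y\}$, so $J(v)\le1$. Lemma 1 with $f=v-\bar v$ and $S=V\setminus\{t\}$ gives $\bar v\le n-1$. Therefore $m_{st}=2n\bar v\le2n(n-1)$.

Now let $n\ge3$. Between the ends of a path, $v$ takes the values $0,2,\dots,2(n-1)$. Between two leaves of a star, it equals $0$ at $t$, $2(n-1)$ at $s$, and $n-1$ elsewhere. In both cases $v(V)=n(n-1)$. □

### C. Analysis of the Constructions

The constant in (2) comes from the next lemma. Its proof uses the ergodicity-coefficient argument for bounding eigenvalues [13].

**Lemma 2.** Let the sets $B_r\subseteq V$ be disjoint, let $\pi=n-\sum_r|B_r|$, and let $\kappa>0$. For each $r$, let $\mathcal C_r$ be a family of disjoint subsets $C\subseteq B_r$, each with $\kappa|C|\le\pi$. If $g(V)=0$, then
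$$\sum_r|B_r|\Big(g(B_r)^2+\kappa\sum_{C\in\mathcal C_r}g(C)^2\Big)\le\frac{n^2}4\|g\|^2.$$

*Proof of Lemma 2.* The left side is $g^TWg$, where
$$W=\sum_r|B_r|\Big(\mathbf 1_{B_r}\mathbf 1_{B_r}^T+\kappa\sum_{C\in\mathcal C_r}\mathbf 1_C\mathbf 1_C^T\Big).$$
Fix $x,y\in V$, and let $f=W(\mathbf e_x-\mathbf e_y)$. We show that
$$\tfrac12\|f-\bar f\|_1=\sum_i(f(i)-\bar f)^+\le n^2/4. \tag{13}$$
By symmetry assume $\bar f\ge0$. If $x$ lies in no $B_r$, then $f\le0$, so $f=0$. Otherwise let $x\in B_r$ and $\beta=|B_r|$. If $y\in B_r$, the sum in (13) is at most $\sum_i f(i)^+\le\beta\pi\le\beta(n-\beta)$.

If $y\notin B_r$, let $\gamma$ be the size of the set $B_{r'}$ containing $y$, or zero if there is none. Then $\beta+\gamma+\pi\le n$. Hence
$$\sigma:=f(B_r)\le\beta(n-\gamma),\qquad \sigma':=-f(V\setminus B_r)\le\gamma(n-\beta).$$
We have $f\le0$ outside $B_r$, and $f\ge\beta\ge\bar f$ on $B_r$. The sum in (13) therefore equals
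$$\sigma-\beta\,\frac{\sigma-\sigma'}n=\frac{(n-\beta)\sigma+\beta\sigma'}n\le\beta(n-\beta).$$
This proves (13).

Let $\Pi$ be the orthogonal projection onto zero-sum vectors. Each such vector $g$ is a nonnegative combination of vectors $\mathbf e_x-\mathbf e_y$ with total coefficient $\|g\|_1/2$. Thus $\|\Pi Wg\|_1\le(n^2/4)\|g\|_1$. Applying this to eigenvectors shows that the symmetric matrix $\Pi W\Pi$ has no eigenvalue above $n^2/4$. □

*Proof of Proposition 1.* For $r\in P$, let $\mathcal C_r$ be the family of pieces hanging from $r$, and let $B_r$ be their union together with $r$. Put $\zeta=k+n/k_1$. Devices outside $P$ have degree at most $\zeta$. Hence links at $r\in P$ have resistance at most $|B_r|+\zeta$, and all other links have resistance at most $\zeta$.

Route a zero-sum $g$ as follows.

- Each piece $C$ collects $g(C)$ at its top along its tree links.
- The top of each hanging piece forwards this amount to its parent.
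- Each $r\in P$ sends $g(B_r)/k_2$ to every device of $Q$.
- For each pair of pooled pieces $C,C'$, the net flow from the top of $C$ to that of $C'$ is $(g(C)-g(C'))/k_2$.

The last step clears all remaining amounts, because they sum to zero and every device of $Q$ receives the same amount from $P$.

We bound the energy in three parts. First, the degrees in a piece $C$ sum to at most $2|C|+k$, so every path inside it has resistance at most $4\zeta$. By Cauchy–Schwarz, the squared flow on one of its links is at most $|C|$ times the sum of $g^2$ over the devices of $C$ below that link. Exchanging the sums, the links inside pieces contribute at most $4\zeta(n/k_1)\|g\|^2$.

Second, the term $\zeta$ in the resistances of the other links contributes at most
$$\zeta\sum_{\text{pieces }C}g(C)^2+\frac\zeta{k_2}\sum_rg(B_r)^2\le\zeta\Big(\frac n{k_1}+\frac n{k_2}\Big)\|g\|^2.$$

Third, the terms $|B_r|$ contribute $1/k_2$ times the left side of Lemma 2 with $\kappa=k_2$. The lemma applies because the $k_2$ pooled pieces have total size $\pi$, and each is at least as large as every hanging piece. This part is at most $n^2\|g\|^2/(4k_2)$. Now (E2) gives (6). □

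*Proof of Proposition 2.* A heavy host $r$ has degree $2a_r-1$, and every other device has degree at most six. So links at $r$ have resistance at most $2a_r+2$.

Given a zero-sum $g$, let each guest $x$ send $g(x)$ to its host. Let each heavy host $r$ send $(g(B_r)+g(r))/(a_r-1)$ to each partner. The amount left at a device of $Q$ is a sum of at most three terms. Since $(a_r+1)/(a_r-1)\le3$, these amounts have squared norm at most $9\|g\|^2$. Clear them by (E3). The links not incident to heavy hosts then contribute energy $O(\|g\|^2)$.

Write $\|g\|_B^2=\sum_{i\in B}g(i)^2$. Since $|g(B_r)|\le\sqrt{a_r}\|g\|_{B_r}$, the links at a heavy host contribute at most
$$(2a_r+2)\Big(\|g\|_{B_r}^2+\frac{(g(B_r)+g(r))^2}{a_r-1}\Big)\le2a_r\|g\|_{B_r}^2+2g(B_r)^2+O(\sqrt q)\,\|g\|^2_{B_r\cup\{r\}}.$$
The error terms sum to $O(\sqrt q)\|g\|^2$.

Let $\tilde g$ be obtained by averaging $g$ on $B_r$ for every host $r$, heavy or not. The main terms, summed over all hosts, are at most
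$$4\sum_r\tilde g(B_r)^2+2q\|g-\tilde g\|^2. \tag{14}$$
Group the sets $B_r$ by the sign of $\tilde g(B_r)$ into unions $S_1,S_2$, of sizes $s_1+s_2=q$. Then $\sum_r\tilde g(B_r)^2\le\tilde g(S_1)^2+\tilde g(S_2)^2$. The Gram matrix $M$ of the centered indicators of $S_1,S_2$ satisfies
$$kqI-nM=\begin{pmatrix}s_2(k-s_1)&s_1s_2\\ s_1s_2&s_1(k-s_2)\end{pmatrix}.$$
This matrix has nonnegative diagonal and determinant $s_1s_2k(k-q)\ge0$. Hence $\tilde g(S_1)^2+\tilde g(S_2)^2\le(kq/n)\|\tilde g\|^2$.

Finally, $2q\le4kq/n$ and $\|g\|^2=\|\tilde g\|^2+\|g-\tilde g\|^2$. So (14) is at most $(4kq/n)\|g\|^2$, and (E2) completes the proof. □

*Proof of Proposition 3.* We first show that
$$R(z,t)\le q+j+q/j+O(1)\qquad(t\notin Y). \tag{15}$$
Relays have degree at most seven, so (E3) proves this for relays. Next, $d_c\le q+j$. Spreading a unit flow from $z$ evenly over the relays and then sending it to $c$ gives $R(z,c)\le q/j+O(1)$.

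Now let $t$ lie in a component of $T-c$ with $b$ devices. This component is attached by one link to a device $x_0\in\{c,z\}$. Let $x_0,x_1,\dots,x_\ell=t$ be the path through it, and put $d_i'=\max\{d_{x_i},2\}$. Counting children in the component gives $\sum_{i\ge1}(d'_i-1)\le b$. The $i$-th link has resistance at most $d'_{i-1}+d'_i-2$. Hence
$$R(x_0,t)\le d_{x_0}+2b.$$
For the component containing $c'$, this is at most $q+9$. Any other component is no larger than that one, so $d_c\le j+(q+1)-b-(b-1)$ and $R(c,t)\le q+j+2$. This proves (15).

Let $G'$ be obtained by deleting $Y\setminus\{y_0\}$. It has $N=q+j+3$ devices, and degrees outside $Y$ are unchanged. For $s,t\notin Y$, no current crosses the link $zy_0$. The potential in (E4) therefore agrees with the potential in $G'$ and equals $v(z)$ throughout $Y$. Theorem 3 for $G'$ and (15) give
$$\frac{m_{st}}2\le N(N-1)+(n-N)R(z,t)\le n(q+j)+\frac{kq}j+O(n).$$
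By the choice of $j$, this is at most $nq+2\sqrt{nkq}+O(n)$.

Last, (E3) gives $R(y,z)=O(1)$ for $y\in Y$, so $m_{yz}$ and $m_{zy}$ are $O(n)$. By the triangle inequality for hitting times, endpoints in $Y$ add only $O(n)$. □

### D. Proofs of the Lower Bounds

In an admissible topology, a non-DP leaf is linked to its hub and to nothing else. If this hub $c$ has degree $D$, then (E4) gives
$$m_{ct}=2(n-1)D \tag{16}$$
for each such leaf $t$. We also use that if $f$ equals $\alpha$ on $a$ devices and $\beta$ on $b$ others, then
$$\|f-\bar f\|^2\ge\frac{ab}{a+b}(\alpha-\beta)^2. \tag{17}$$

*Proof of Proposition 4.* Let hub $i\in\{1,2\}$ have $a_i$ non-DP leaves, $j_i\le k+1$ other neighbors, and degree $D_i=a_i+j_i$. Each hub has at least $\mu=(n-3)/2$ leaves in $G_s$. Hence $a_i\ge\mu-k\ge(n-6)/4>0$ and $a_1a_2\ge\mu(\mu-k)$. The bound on $\mathcal H$ follows from (16).

Put $h_i=D_i/(j_i+1)$ and $\ell_i=h_i+D_i/a_i$. Let $f$ equal $h_1,-h_2$ on the hubs, $\ell_1,-\ell_2$ on their respective non-DP leaves, and zero on DP leaves. A link between the hubs contributes at most $2h_1^2/D_1+2h_2^2/D_2$ to $\mathcal E(f)$. Therefore
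$$\mathcal E(f)\le\sum_{i=1}^2\frac{a_i(\ell_i-h_i)^2+(j_i+1)h_i^2}{D_i}=\ell_1+\ell_2.$$
Moreover, $\ell_i\ge2+(a_i-1)/(k+2)$. By (E1) and (17),
$$\frac1\delta\ge\frac{2a_1a_2(\ell_1+\ell_2)}{a_1+a_2}\ge\frac{2\mu(\mu-k)(1+4\varphi)}{k+2}.$$
For $\varphi\le1/4$ we have $(1-2\varphi)(1+4\varphi)\ge1$, so $2(\mu-k)(1+4\varphi)\ge n-6$. The claim follows. □

*Proof of Proposition 5.* Let there be $a\ge q-1$ non-DP leaves and $b\ge k-1$ DP leaves, so $a+b=n-1$. If $a=0$, then $q\le1$ and both claims are trivial. If $b=0$, then $k\le1$; the first claim is trivial and the second follows from (16).

Otherwise, the hub $c$ is linked to $j\ge1$ DP leaves and has degree $D=a+j$. Let $f$ equal zero on DP leaves, $D/j$ on $c$, and $\ell=D/j+D/a\ge4$ on non-DP leaves. Then $\mathcal E(f)\le\ell$. By (E1) and (17),
$$\frac1\delta\ge\frac{8ab}{n-1}\ge\frac{8kq}n-8.$$

For the hitting time, the function $m(x)=m_{xc}$ satisfies $Lm=2$ on DP leaves. Summing over them gives $\sum_s m_{sc}/w_{sc}=2b$, where $s$ ranges over the $j$ DP leaves linked to $c$. Since $w_{sc}\ge D$, some $s$ has $m_{sc}\ge2bD/j$. Every walk from $s$ to a non-DP leaf $t$ passes through $c$, so (16) gives
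$$m_{st}\ge2(a+j)\Big(n-1+\frac bj\Big)\ge2(n-1)a+4\sqrt{(n-1)ab}.$$
Since $a\ge q-1$ and $b\ge k-1$, this is at least $2nq+4\sqrt{nkq}-O(n)$. □

### E. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Propositions 2 and 5 give (3). Together with $1/\delta\ge1$, they also give (1) for $k\ge n/2$.

For $k\ge2$, Proposition 1 with $k_1=\lfloor k/2\rfloor$ gives $\tau^*=O(n^2/k)$. For $k=1$, this follows from the bound $1/\delta\le8n^2$ for connected graphs [7]. The matching lower bound follows from Proposition 4 when $k\le n/4$, and from (7) when $n/4<k<n/2$. Bounded $n$ is covered by $1/\delta\ge1$. This proves (1).

For (2), put $\eta=k^{-1/3}+\sqrt{k/n}$. If $\eta>1/4$, the claim follows from $\tau^*=O(n^2/k)$. Otherwise Proposition 4 supplies the lower bound. For the upper bound, take $k_1=\lceil\eta k\rceil\le2\eta k$, so that $k_2\ge(1-2\eta)k\ge k_1$. The first term of (6) is $(1+O(\eta))n^2/(2k)$. The second is at most
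$$\frac{12n^2}k\Big(\frac k{n\eta}+\frac1{k\eta^2}\Big)\le\frac{24\eta n^2}k.$$
This proves (2). □

*Proof of Theorem 2.* Proposition 5 gives the lower bound. The upper bound follows from Proposition 3 when $k\ge7$, and from Theorem 3 with $G_c=G_s$ when $k\le6$. □
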